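\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\HS}{\mathrm{HS}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Sharp convergence theory for non-orthogonal proper orthogonal decomposition projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locke and Singler gave exact formulas for proper orthogonal decomposition (POD) data approximation errors when the modes are computed in one Hilbert space and the projection is taken in another. For one of these errors, their convergence result needs either a bounded inverse for the operator linking the two spaces or uniform boundedness of certain non-orthogonal projections, and they asked for a simpler condition. For a closed injective linking operator and a Hilbert space $W$ contained in its domain, we give a condition that is necessary and sufficient for convergence for all square integrable $W$-valued data. The condition is an inequality for two vectors in $W$ and does not involve the POD modes. We also characterize convergence at each power of the POD eigenvalue tail between zero and one. In particular, the $L^2$ projection of the data onto the $H^1_0$ POD spaces converges in mean square in $H^1_0$ if the data is square integrable with values in the domain of the Dirichlet Laplacian. It diverges for generic data in every larger space of the associated Hilbert scale, and it can diverge for data that is entire in time. For Hilbert scales of elliptic type, we also find the exact worst case order of the error in the POD norm as a function of the number of modes.
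\end{abstract}

\section{Introduction}

Proper orthogonal decomposition (POD) extracts a small number of modes from solution data, and a Galerkin method on the span of these modes gives a reduced order model. Since the work of Kunisch and Volkwein \cite{KV01}, such models have been analyzed by comparing the reduced solution with a projection of the data $w$ onto the POD space. The equation usually dictates the projection, and it need not be orthogonal in the inner product that defines the modes. For example, Chapelle, Gariah, and Sainte-Marie \cite{CGS12} used the $L^2$ projection onto $H^1$ POD spaces to avoid approximating time derivatives. Their estimates contain the $H^1$ norm of this projection, for which they had no general uniform bound.

Exact formulas for such projection errors were obtained by Singler \cite{S14} and by Iliescu and Wang \cite{IW14}. Locke and Singler \cite{LS20} extended them to the following setting. The POD singular values $\sigma_k$ and modes $\varphi_k$ are computed in a Hilbert space $X$, a linear operator $L$ maps into a second Hilbert space $Y$, and $\Pi_r^Y$ is a projection onto $\spn\{L\varphi_k\}_{k=1}^r$. Their main result \cite[Theorem 5.4]{LS20} contains three error formulas. The first two errors tend to zero whenever $\{\Pi_r^Y\}$ is uniformly bounded. The third is
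\begin{equation}\label{eq:LS}
 \int \|w-L^{-1}\Pi_r^YLw\|_X^2\,dt=\sum_{k>r}\sigma_k^2\|\varphi_k-L^{-1}\Pi_r^YL\varphi_k\|_X^2 .
\end{equation}
It is shown to tend to zero if in addition $L^{-1}$ is bounded, or if $\{L^{-1}\Pi_r^YL\}$ is uniformly bounded. The first hypothesis fails in the setting of \cite{CGS12}, and the second concerns all of the unknown modes. Finding a simpler condition is the first open question in \cite[Section 8]{LS20}.

Later work has, to our knowledge, left this question open. Koc et al.\ \cite{KRSSI21} assume uniform boundedness conditions of this type for some of their optimality results, and note that these conditions are not well understood. Garc\'ia-Archilla and Novo \cite{GN24} use regularity in time to bound pointwise errors and difference quotients of the \emph{orthogonal} POD projection error by fractional powers of the eigenvalue tail. Ali and Nouy \cite{AN1,AN2} study related truncation errors and projection bounds for singular value decompositions in Sobolev spaces.

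In this work we answer the question for closed injective $L$. Given any Hilbert space $W$ continuously embedded in $X$ and contained in the domain of $L$, we show that \eqref{eq:LS} tends to zero for all data in $L^2(W)$ if and only if a single inequality holds for pairs of vectors in $W$. The same theorem allows the error to be measured in any continuous Hilbert seminorm of infinite rank on $W$, and it characterizes the powers of the eigenvalue tail that bound the error. The case of bounded $L^{-1}$ in \cite{LS20} is one in which the inequality is automatic. In the setting of \cite{CGS12}, the threshold is $H^2$ regularity in space. Our convergence result then covers generic data in the class, whereas the uniform boundedness hypothesis fails for generic data. We also obtain an error bound with a best possible constant, and exact worst case rates in Hilbert scales of elliptic type.

The proofs do not estimate the norms of the projections. We instead use a singular value decomposition to split the error into pairs, each made of one retained direction and one discarded direction. Our lower bounds use the extremal vectors of the classical Wielandt and Kantorovich inequalities (see \cite{HJ}). The idea of using several such pairs at once is familiar from the work of Bloomfield and Watson \cite{BW75} and Knott \cite{K75} on least squares.

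Section~\ref{sec:background} collects background material, and Section~\ref{sec:main} gives the assumptions, an overview, and an example of divergence. The main lemmas are in Section~\ref{sec:properties} and the main theorem is in Section~\ref{sec:errors}. Section~\ref{sec:scales} treats Hilbert scales, and Section~\ref{sec:examples} gives further examples.

\section{Background}\label{sec:background}

All Hilbert spaces are separable, over $\mathbb K=\mathbb R$ or $\mathbb C$, with inner products linear in the first argument. We write $\lesssim$, $\gtrsim$, and $\asymp$ for inequalities that hold up to positive constants.

\subsection{Discrete and Continuous POD}\label{sec:pod}

Let $X$ be a Hilbert space. In the continuous case, $\mathcal O$ is a nonempty open subset of a Euclidean space, the data is $w=\{w_j\}_{j=1}^m\subset L^2(\mathcal O;X)$, and $S=L^2(\mathcal O;\mathbb K^m)$. In the discrete case, the data is $w=\{w_j\}_{j=1}^m\subset X$, and $S=\mathbb K^m$ has an inner product with weights $\gamma_j>0$. In the two cases, the POD operator $K:S\to X$ and the norm of the data are
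\begin{align*}
 Kf&=\sum_{j=1}^m\int_{\mathcal O}f_j(t)w_j(t)\,dt, & \|w\|_{L^2(X)}^2&=\sum_{j=1}^m\int_{\mathcal O}\|w_j(t)\|_X^2\,dt,\\
 Kf&=\sum_{j=1}^m\gamma_jf_jw_j, & \|w\|_{L^2(X)}^2&=\sum_{j=1}^m\gamma_j\|w_j\|_X^2 .
\end{align*}
We denote the space of all such data by $L^2(X)$. For data in any Hilbert space $X$, the Hilbert-Schmidt norm of $K$ is
\begin{equation}\label{eq:HS}
 \|K\|_{\HS(S,X)}=\|w\|_{L^2(X)};
\end{equation}
see \cite[Lemma 4.1 and Appendix A]{LS20}.

Let $Kf=\sum_k\sigma_k(f,f_k)_S\varphi_k$ be a singular value decomposition (SVD), with $\sigma_1\ge\sigma_2\ge\cdots$, and let $s_X$ be the rank of $K$. Sums involving the modes $\varphi_k$ run only over indices with $\sigma_k>0$. Let $\Pi_r^X$ be the orthogonal projection onto $X_r=\spn\{\varphi_k\}_{k=1}^r$. The eigenvalue tail
\[
 \Lambda_r:=\sum_{k>r}\sigma_k^2=\|w-\Pi_r^Xw\|_{L^2(X)}^2
\]
is the smallest squared error attainable with a subspace of dimension $r$. We construct data from its SVD: if $\{f_k\}\subset S$ and $\{\varphi_k\}\subset X$ are orthonormal and $\{\sigma_k\}$ is positive, nonincreasing, and square summable, then $w=\sum_k\sigma_k\overline{f_k}\varphi_k$ has POD singular values $\sigma_k$ and POD modes $\varphi_k$.

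\subsection{Functional Analysis Background}\label{sec:FA}

\textbf{Hilbert Scales:} Let $A$ be a positive definite self-adjoint operator with compact inverse on an infinite dimensional Hilbert space $H$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. For $s\ge0$, let $H_s=\mathcal D(A^{s/2})$ with norm $\|x\|_s=\|A^{s/2}x\|_H$. By H\"older's inequality, $s\mapsto\log\|x\|_s$ is convex. We say the scale is of \emph{elliptic type} if $\lambda_k\asymp k^{2/d}$ for some $d>0$. The model case is the Dirichlet Laplacian on a bounded smooth domain in $\mathbb R^d$, for which $H_0=L^2$, $H_1=H^1_0$, and $H_2=H^2\cap H^1_0$.

\textbf{Extremal Pairs:} The following computation is the equality case of Wielandt's inequality.

\begin{lemma}\label{lem:pair}
Let $L$ be an injective linear map from a subspace of $X$ to a Hilbert space $Y$. Let $e,e'$ be orthonormal in $X$, with $(Le,Le')_Y=0$ and $\|Le\|_Y=\kappa\|Le'\|_Y$. Set
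\[
 y=\frac{e+\kappa e'}{\sqrt{1+\kappa^2}},\qquad z=\frac{\kappa e-e'}{\sqrt{1+\kappa^2}},\qquad \zeta=\frac{\kappa-\kappa^{-1}}2 .
\]
Then $y,z$ are orthonormal in $X$, $L(z-\zeta y)\perp Ly$, and $\|z-\zeta y\|_X^2=1+\zeta^2\ge\kappa^2/4$.
\end{lemma}

\begin{proof}
The quantities $(Lz,Ly)_Y$ and $\|Ly\|_Y^2$ equal $\kappa^3-\kappa$ and $2\kappa^2$, respectively, times $\|Le'\|_Y^2/(1+\kappa^2)$. Their quotient is $\zeta$. Also, $1+\zeta^2=(\kappa+\kappa^{-1})^2/4$.
\end{proof}

\section{Main Assumptions, Notation, and New Results}\label{sec:main}

\subsection{Assumptions and Notation}

Four Hilbert spaces appear below. The modes are computed in $X$, the projection is taken in $Y$, the error is measured in $Z$, and $W$ describes the regularity of the data.

\begin{quote}
\textbf{Main assumption:} (i) $L:\mathcal D(L)\subset X\to Y$ is closed and injective. (ii) $W\ne\{0\}$ is continuously embedded in $X$ and $W\subset\mathcal D(L)$. (iii) $M:W\to Z$ is a bounded linear operator. (iv) The data belongs to $L^2(W)$.
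\end{quote}

By the closed graph theorem, $L:W\to Y$ is bounded. The POD operator maps $S$ into $W$, so $\varphi_k=\sigma_k^{-1}Kf_k\in W$. Applying \eqref{eq:HS} in $W$ gives
\begin{equation}\label{eq:Wnorm}
 \sum_k\sigma_k^2\|\varphi_k\|_W^2=\|w\|_{L^2(W)}^2 .
\end{equation}
The words \emph{unit} and \emph{orthonormal}, applied to vectors in $W$, always refer to the inner product of $X$.

For finite $r$ with $1\le r\le s_X$, let $\Pi_r^Y$ be a bounded projection of $Y$ onto $LX_r$, not necessarily orthogonal, and put $Q_r=L^{-1}\Pi_r^YL$. Since $LX_r$ has finite dimension, $Q_r$ is a bounded projection of $W$ onto $X_r$. Thus $M(I-Q_r)K$ is the POD operator for the data $M(w-Q_rw)$, and \eqref{eq:HS} gives the error formula of \cite{LS20} in the form
\begin{equation}\label{eq:Er}
 E_r:=\|M(w-Q_rw)\|_{L^2(Z)}^2=\|M(I-Q_r)K\|_{\HS(S,Z)}^2=\sum_{k>r}\sigma_k^2\|M(\varphi_k-Q_r\varphi_k)\|_Z^2 .
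\end{equation}
We write ``$Z=X$'' for the case where $M$ is the embedding of $W$ in $X$. This is the error \eqref{eq:LS}.

\begin{definition}\label{def:main}
For $\theta\in[0,1]$, let
\begin{equation}\label{eq:Gamma}
 \Gamma_\theta=\sup\left\{\frac{\|Mu\|_Z\,\|Lv\|_Y}{\|Lu\|_Y\,(\|u\|_W^2+\|v\|_W^2)^{(1-\theta)/2}}\;:\;u,v\in W,\ \|u\|_X=\|v\|_X=1\right\}.
\end{equation}
For given data, let
\[
 R_r=\sigma_{r+1}^2\sum_{k\le r}\|\varphi_k\|_W^2+\sum_{k>r}\sigma_k^2\|\varphi_k\|_W^2=\sum_k\min\{\sigma_k,\sigma_{r+1}\}^2\|\varphi_k\|_W^2 .
\]
\end{definition}

The constant $\Gamma_\theta$ does not depend on the data. If $r\ge s_X$, we take $E_r=\Lambda_r=R_r=0$. By \eqref{eq:Wnorm} and dominated convergence,
\begin{equation}\label{eq:Rr}
 R_r\le\|w\|_{L^2(W)}^2\qquad\text{and}\qquad R_r\to0\quad\text{as }r\to\infty .
\end{equation}

\subsection{An Overview of the New Results}

The main result, Theorem~\ref{thm:main}, is a dichotomy. If $\Gamma_\theta<\infty$, then in both the discrete and continuous cases
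\[
 E_r\le6\,\Gamma_\theta^2\,\|\Pi_r^Y\|^2\,\Lambda_r^\theta R_r^{1-\theta}.
\]
If $\Gamma_\theta=\infty$ and $M$ has infinite rank, then in the continuous case $E_r/\Lambda_r^\theta$ is unbounded for generic data, even when the projections $\Pi_r^Y$ are orthogonal. Thus $\Gamma_0<\infty$ is the exact condition for convergence on $L^2(W)$.

When $Z=X$ and $L$ is bounded, this condition is the interpolation inequality
\[
 \|u\|_X^2\lesssim\|Lu\|_Y\|u\|_W,\qquad u\in W.
\]
For Hilbert scales of elliptic type, Theorem~\ref{thm:scale} gives the best exponent $\theta$ for each choice of the four spaces, and Theorem~\ref{thm:worst} gives the worst case order of $E_r$ in $r$ when $Z=X$.

\subsection{A Brief Example}

We first show that some condition is needed, and that smoothness in time cannot replace it. Consider the scale of $A=-\partial_x^2$ on $(0,\pi)$ with Dirichlet boundary conditions. Take $X=Z=H^1_0$, $Y=L^2$, and $Lv=v$, and let $Q_r$ be the $L^2$ orthogonal projection onto $X_r$.

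\begin{proposition}\label{prop:example}
There is a function $w$, entire in $t$ with values in $H_s$ for every $s<2$, whose POD on $\mathcal O=(0,1)$ satisfies $E_r\ge16^{r+1}$ for all $r\ge1$.
\end{proposition}

\begin{proof}
The functions $e_k=\sqrt{2/\pi}\,k^{-1}\sin kx$ are orthonormal in $X$, and $\|e_k\|_s=k^{s-1}$. For $n\ge1$, let $\kappa_n=2^{(2n+2)^2}$, and let $y_n,z_n$ be given by Lemma~\ref{lem:pair} with $e=e_{2n-1}$ and $e'=e_{(2n-1)\kappa_n}$. The planes $\spn\{y_n,z_n\}$ are mutually orthogonal in both $X$ and $Y$. Define
\[
 \varphi_1=y_1,\qquad\varphi_{2n}=y_{n+1},\qquad\varphi_{2n+1}=z_n,\qquad w(t)=\sum_{k\ge1}2^{-k^2}\sqrt2\sin(k\pi t)\,\varphi_k .
\]
The mode $\varphi_k$ lies in a plane with index $n\le k/2+1$. Hence $\|\varphi_k\|_s\le\big((k+1)2^{(k+4)^2}\big)^{s-1}$ for $1\le s<2$, and the series converges in $H_s$ locally uniformly for complex $t$.

The POD singular values are $\sigma_k=2^{-k^2}$. If $r\in\{2n-1,2n\}$, then $X_r$ is spanned by $y_n$ and vectors from other planes. Lemma~\ref{lem:pair} gives $\|z_n-Q_rz_n\|_X^2\ge\kappa_n^2/4$. The term $k=2n+1$ in \eqref{eq:Er} therefore yields
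\[
 E_r\ge\sigma_{2n+1}^2\kappa_n^2/4=2^{8n+4}\ge16^{r+1}.\qedhere
\]
\end{proof}

This function solves the heat equation with zero initial value and a forcing that is entire in time with values in the dual of $H_\varepsilon$, for every $\varepsilon>0$. We show in Section~\ref{sec:ex1} that square integrable forcing with values in $L^2$ gives convergence.

\section{POD Properties}\label{sec:properties}

This section has two parts. The first is used for all of our upper bounds, and the second for the converse in the main theorem.

\subsection{Splitting the Error into Pairs}

Fix $r<s_X$ and let $T=(I-\Pi_r^X)K$. As an operator into $X$, it has norm $\sigma_{r+1}$, and $\|T\|^2_{\HS(S,X)}=\Lambda_r$. Since $Q_r$ is the identity on $X_r$,
\begin{equation}\label{eq:split}
 (I-Q_r)K=T-Q_rT .
\end{equation}

\begin{lemma}\label{lem:split}
There are an integer $0\le n\le r$, orthonormal vectors $u_1,\dots,u_n\in X_r$, unit vectors $v_1,\dots,v_n\in W\cap X_r^\perp$, and positive numbers $\rho_i,\tau_i$ with the following properties.
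\begin{enumerate}
\item $\tau_iQ_rv_i=\rho_iu_i$, and therefore $\rho_i\le\|\Pi_r^Y\|\,\tau_i\,\|Lv_i\|_Y/\|Lu_i\|_Y$.
\item $\|MQ_rT\|_{\HS(S,Z)}^2=\sum_i\rho_i^2\|Mu_i\|_Z^2$. If $Z=X$, then $E_r=\Lambda_r+\sum_i\rho_i^2$.
\item $\tau_i\le\sigma_{r+1}$, $\sum_i\tau_i^2\le\Lambda_r$, and
\[
 \sum_i\tau_i^2\|u_i\|_W^2\le\sigma_{r+1}^2\sum_{k\le r}\|\varphi_k\|_W^2,\qquad\sum_i\tau_i^2\|v_i\|_W^2\le\sum_{k>r}\sigma_k^2\|\varphi_k\|_W^2 .
\]
\item For each unit $x\in X$, both $\sum_i\tau_i^2|(x,u_i)_X|^2$ and $\sum_i\tau_i^2|(x,v_i)_X|^2$ are at most $\sigma_{r+1}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $Q_rT:S\to X$ has range in $X_r$. Let
\[
 Q_rTg=\sum_{i=1}^n\rho_i(g,g_i)_Su_i,\qquad\rho_i>0,
\]
be its SVD. Then $Tg_i\neq0$, and we write $Tg_i=\tau_iv_i$ with $\tau_i=\|Tg_i\|_X$. This gives the identity in item 1. Applying $L$ gives $\tau_i\Pi_r^YLv_i=\rho_iLu_i$, and the inequality follows.

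For item 2, compute the Hilbert-Schmidt norm in an orthonormal basis of $S$ that contains the $g_i$. When $Z=X$, use \eqref{eq:split} and the fact that $T$ and $Q_rT$ have orthogonal ranges in $X$.

For item 3, we have $\tau_i\le\|T\|$. The orthonormality of the $g_i$ gives $\sum_i\|Tg_i\|_X^2\le\|T\|^2_{\HS(S,X)}$ and $\sum_i\|Tg_i\|_W^2\le\|T\|^2_{\HS(S,W)}=\sum_{k>r}\sigma_k^2\|\varphi_k\|_W^2$. The sum of the squared $W$ norms of an orthonormal basis of $X_r$ does not depend on the basis, so $\sum_i\|u_i\|_W^2\le\sum_{k\le r}\|\varphi_k\|_W^2$.

Item 4 follows from Bessel's inequality. For the $v_i$, the sum equals $\sum_i|(T^*x,g_i)_S|^2\le\|T\|^2$, where $T^*:X\to S$ is the adjoint.
\end{proof}

\subsection{Extending a Given POD Space}

Next we show that if $\Gamma_\theta=\infty$, then any finite set of modes can be followed by two modes that produce a large error. We begin with a statement in two dimensions.

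\begin{lemma}\label{lem:plane}
Let $P\subset X$ be two dimensional, and let $L_0:P\to Y$ and $M_0:P\to Z$ be linear, with $L_0$ injective. For any nonzero $u,v\in P$, there are an orthonormal basis $y,z$ of $P$ and $\zeta\in\mathbb K$ such that $L_0(z-\zeta y)\perp L_0y$ and
\[
 \|M_0(z-\zeta y)\|_Z\ge\frac14\,\frac{\|M_0u\|_Z}{\|L_0u\|_Y}\,\frac{\|L_0v\|_Y}{\|v\|_X}.
\]
\end{lemma}

\begin{proof}
After multiplying $u$ and $v$ by scalars, we may assume $\|L_0u\|_Y=\|L_0v\|_Y=1$ and $(L_0u,L_0v)_Y\ge0$. One of the nonzero vectors $x=v$ and $x=u+v$ satisfies $\|M_0x\|_Z\ge\|M_0u\|_Z/2$. In the two cases, $\beta=(L_0v,L_0x)_Y/\|L_0x\|_Y^2$ equals $1$ and $1/2$.

Choose a unit vector $y\in P$ with $L_0y\perp L_0x$. Then $v-\beta x\in\spn\{y\}$. Let $\ell>0$ be the distance in $X$ from $x$ to $\spn\{y\}$, so that $x=\ell(z-\zeta y)$ for a unit vector $z\perp y$ and a scalar $\zeta$. Then $\|v\|_X\ge\beta\ell\ge\ell/2$, and
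\[
 \|M_0(z-\zeta y)\|_Z=\frac{\|M_0x\|_Z}{\ell}\ge\frac{\|M_0u\|_Z}{4\|v\|_X}.\qedhere
\]
\end{proof}

For a finite dimensional subspace $F\subset W$, let $\Pi_F$ be the projection onto $F$ that is orthogonal in $X$. Let $Q_F:W\to F$ be the projection that is orthogonal for the inner product $(L\cdot,L\cdot)_Y$.

\begin{lemma}\label{lem:extend}
Assume $\Gamma_\theta=\infty$ and $M$ has infinite rank. For every finite dimensional $F\subset W$ and every $N>0$, there are orthonormal $y,z\in W\cap F^\perp$ such that, with $F'=F+\spn\{y\}$,
\[
 \|M(z-Q_{F'}z)\|_Z^2>N\,(\|y\|_W^2+\|z\|_W^2)^{1-\theta}.
\]
\end{lemma}

\begin{proof}
Let $W_0=W\cap F^\perp$, and define $L_0=L(I-Q_F)$ and $M_0=M(I-Q_F)$ on $W$. Both operators vanish on $F$, and $L_0$ is injective on $W_0$. Since all norms on $F$ are equivalent, for $x\in W$ we have
\begin{equation}\label{eq:quot}
 \|L_0x\|_Y=\operatorname{dist}(Lx,LF)\le\|Lx\|_Y,\qquad\|Mx-M_0x\|_Z\lesssim\|Lx\|_Y,\qquad\|\Pi_Fx\|_W\lesssim\|x\|_X .
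\end{equation}
Because $M$ has infinite rank, we can fix a unit vector $e\in W_0$ with $M_0e\ne0$. We also fix a two dimensional subspace $D\subset W_0$. Constants in this proof may depend on $F$, $e$, $D$, and the sequences chosen next, but not on $n$.

Choose unit vectors $u_n,v_n\in W$ such that
\[
 \frac{\alpha_n\beta_n}{\omega_n^{1-\theta}}\to\infty,\qquad\text{where}\quad\alpha_n=\frac{\|Mu_n\|_Z}{\|Lu_n\|_Y},\quad\beta_n=\|Lv_n\|_Y,\quad\omega_n=\|u_n\|_W+\|v_n\|_W\gtrsim1 .
\]
Passing to a subsequence, we may assume that each of $\{\alpha_n\}$ and $\{\beta_n\}$ either is bounded or tends to infinity.

\emph{Step 1.} We find $u_n'\in W_0$ such that, for large $n$,
\begin{equation}\label{eq:step1}
 \|u_n'\|_X\asymp1,\qquad\|u_n'\|_W\lesssim\omega_n,\qquad\|M_0u_n'\|_Z\gtrsim\alpha_n\|L_0u_n'\|_Y .
\end{equation}
If $\{\alpha_n\}$ is bounded, take $u_n'=e$. Otherwise, let $\epsilon_n=\min\{1,\|Lu_n\|_Y\}$ and $u_n'=(I-\Pi_F)u_n\pm\epsilon_ne$, with the sign chosen so that
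\[
 \|u_n'\|_X^2\ge\|(I-\Pi_F)u_n\|_X^2+\epsilon_n^2 .
\]
The right side is bounded away from zero. If it were not, a subsequence of $\{u_n\}$ would converge in $X$ to a unit vector of $F$ while $Lu_n\to0$, which is impossible because $L$ is closed and injective. By \eqref{eq:quot}, we have $\|u'_n\|_W\lesssim\omega_n$, $\|L_0u_n'\|_Y\lesssim\|Lu_n\|_Y$, and $\|M_0u_n'\|_Z\ge(\alpha_n-C)\|Lu_n\|_Y$ for a constant $C$. This proves \eqref{eq:step1}.

\emph{Step 2.} Choose a unit vector $h_n\in D$ orthogonal to $u_n'$. We find $v_n'\in W_0$ such that, for large $n$,
\begin{equation}\label{eq:step2}
 \|v_n'\|_X\le3,\qquad|(v_n',h_n)_X|\ge1,\qquad\|v_n'\|_W\lesssim\omega_n,\qquad\|L_0v_n'\|_Y\gtrsim\beta_n .
\end{equation}
If $\{\beta_n\}$ is bounded, take $v_n'=h_n$ and use the injectivity of $L_0$ on $D$. Otherwise, take $v_n'=(I-\Pi_F)v_n+2h_n$. The first three properties are immediate, and $\|L_0v_n'\|_Y\ge\|L_0v_n\|_Y-C$. The ratio $\|L_0v_n\|_Y/\beta_n$ has a positive lower limit. If it did not, a subsequence of $L(v_n/\beta_n)$ would converge to a vector of norm one in $LF$ while $v_n/\beta_n\to0$ in $X$, which is impossible because $L$ is closed. This proves \eqref{eq:step2}.

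\emph{Step 3.} The space $P_n=\spn\{u_n',v_n'\}\subset W_0$ is two dimensional. If $x=\xi u_n'+\eta v_n'$ is a unit vector, then the inner product with $h_n$ shows $|\eta|\le1$, and hence $|\xi|\lesssim1$. So every unit vector in $P_n$ satisfies $\|x\|_W\lesssim\omega_n$. Lemma~\ref{lem:plane} now gives orthonormal $y,z\in P_n$ and a scalar $\zeta$ with
\[
 L_0(z-\zeta y)\perp L_0y,\qquad\|M_0(z-\zeta y)\|_Z\gtrsim\alpha_n\beta_n,\qquad\|y\|_W+\|z\|_W\lesssim\omega_n .
\]
The vector $(I-Q_F)(z-\zeta y)$ differs from $z$ by an element of $F'$. Its image under $L$ is orthogonal to $LF$ and to $L_0y$, and hence to $LF'$. It is therefore equal to $z-Q_{F'}z$. Taking $n$ large completes the proof.
\end{proof}

\section{Error Bounds and Convergence}\label{sec:errors}

\subsection{The General Case}

\begin{theorem}\label{thm:main}
Let the main assumption hold, and let $\theta\in[0,1]$.
\begin{enumerate}
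\item Assume $\Gamma_\theta<\infty$. In both the discrete and continuous cases, for all data in $L^2(W)$ and all $r<s_X$,
\begin{equation}\label{eq:main}
 E_r\le6\,\Gamma_\theta^2\,\|\Pi_r^Y\|^2\,\Lambda_r^\theta R_r^{1-\theta}.
\end{equation}
If $s_X=\infty$ and $\{\Pi_r^Y\}$ is uniformly bounded, then $E_r\to0$. Moreover, $E_r=o(\Lambda_r^\theta)$ if $\theta<1$, and $E_r=O(\Lambda_r)$ if $\theta=1$.
\item Assume $\Gamma_\theta=\infty$, $M$ has infinite rank, and the projections $\Pi_r^Y$ are orthogonal. In the continuous case, there is a dense $G_\delta$ subset of $L^2(W)$ on which $s_X=\infty$ and
\[
 \limsup_{r\to\infty}E_r/\Lambda_r^\theta=\infty .
\]
\end{enumerate}
In particular, if $M$ has infinite rank and the $\Pi_r^Y$ are orthogonal, then $E_r\to0$ for all continuous case data in $L^2(W)$ if and only if $\Gamma_0<\infty$.
\end{theorem}

\begin{remark}
The constant in \eqref{eq:main} does not depend on the number of snapshots or on the weights. The proof of item 1 uses that $L:W\to Y$ is bounded and injective, but not that $L$ is closed. Also, by \eqref{eq:Er}, we have $\|M(x-Q_rx)\|_Z\le E_r^{1/2}\|g\|_S$ for $x=Kg$. Thus item 1 gives pointwise convergence on the range of $K$, which for $Z=X$ was obtained in \cite[Theorem 6.7]{LS20} under the hypotheses described after \eqref{eq:LS}.
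\end{remark}

\begin{proof}
For item 1, Lemma~\ref{lem:split}, definition \eqref{eq:Gamma}, and H\"older's inequality give
\begin{align*}
 \|MQ_rT\|_{\HS(S,Z)}^2&\le\|\Pi_r^Y\|^2\sum_i\tau_i^2\,\frac{\|Mu_i\|_Z^2\|Lv_i\|_Y^2}{\|Lu_i\|_Y^2}\\
 &\le\Gamma_\theta^2\|\Pi_r^Y\|^2\sum_i\tau_i^2\big(\|u_i\|_W^2+\|v_i\|_W^2\big)^{1-\theta}
 \le\Gamma_\theta^2\|\Pi_r^Y\|^2\Lambda_r^\theta R_r^{1-\theta}.
\end{align*}
Taking $u=v=\varphi_k$ in \eqref{eq:Gamma} gives $\|M\varphi_k\|_Z^2\le2\Gamma_\theta^2\|\varphi_k\|_W^{2(1-\theta)}$, and so
\[
 \|MT\|_{\HS(S,Z)}^2=\sum_{k>r}\sigma_k^2\|M\varphi_k\|_Z^2\le2\Gamma_\theta^2\Lambda_r^\theta R_r^{1-\theta}.
\]
Now \eqref{eq:main} follows from \eqref{eq:split}, $\|\Pi_r^Y\|\ge1$, and $(1+\sqrt2)^2<6$. The convergence statements follow from \eqref{eq:Rr} and $\Lambda_r\to0$.

For item 2, let $U_N$ be the set of data for which there is an $r\ge N$ with
\[
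 \sigma_r>\sigma_{r+1}>0\qquad\text{and}\qquad E_r>N\Lambda_r^\theta .
\]
The gap makes $X_r$ independent of the choice of SVD. By Baire's theorem, it is enough to show that each $U_N$, $N=1,2,\dots$, is open and dense in $L^2(W)$.

First, by \eqref{eq:HS}, the operator $K:S\to W$ depends continuously on $w$, and so do each $\sigma_k$ and $\Lambda_r$. Near data $w^0$ with $\sigma_r>\sigma_{r+1}$, the spectral projection $\Pi_r^S$ of $K^*K$ for its $r$ largest eigenvalues is norm continuous in $w$. If $f_k^0$ are the singular vectors for $w^0$, then the vectors $K\Pi_r^Sf_k^0$, $k\le r$, form a basis of $X_r$ and vary continuously in $W$. Hence $Q_r:W\to W$ is norm continuous in $w$, and $E_r$ is continuous. This shows that $U_N$ is open.

Next, data of finite rank is dense, by truncation of the SVD and \eqref{eq:Wnorm}. Since $S$ and $W$ have infinite dimension, data of finite rank at least $N$ is also dense. Let $w^0$ be such data, let $r-1$ be its rank, and let $F$ be the range of its POD operator. For $\varepsilon>0$, take $y,z$ from Lemma~\ref{lem:extend} with $N\varepsilon^{-2(1-\theta)}$ in place of $N$. Choose orthonormal $f,f'\in S$ orthogonal to $f_1^0,\dots,f_{r-1}^0$, and set
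\[
 \omega^2=\|y\|_W^2+\|z\|_W^2,\qquad\sigma=\varepsilon/\omega,\qquad w=w^0+2\sigma\overline fy+\sigma\overline{f'}z .
\]
Then $\|w-w^0\|_{L^2(W)}\le2\varepsilon$. The embedding of $W$ in $X$ bounds $\omega$ from below independently of $\varepsilon$. So for small $\varepsilon$, the number $2\sigma$ is less than the smallest positive singular value for $w^0$. The data $w$ then has $\sigma_r=2\sigma$, $\sigma_{r+1}=\sigma$, $X_r=F'$, and $\Lambda_r=\sigma^2$. Therefore
\[
 E_r=\sigma^2\|M(z-Q_{F'}z)\|_Z^2>N\sigma^2(\omega/\varepsilon)^{2(1-\theta)}=N\Lambda_r^\theta .
\]
Thus $w\in U_N$, and $U_N$ is dense.
\end{proof}

\subsection{The Error in the POD Norm}

For the error \eqref{eq:LS}, the criterion takes a familiar form when $L$ or $L^{-1}$ is bounded.

\begin{corollary}\label{cor:X}
Let $Z=X$, and let $W$ have infinite dimension.
\begin{enumerate}
\item If $L$ is bounded, then $\Gamma_\theta<\infty$ if and only if $\|u\|_X^{2-\theta}\lesssim\|Lu\|_Y\|u\|_W^{1-\theta}$ on $W$.
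\item If $L^{-1}$ is bounded, then $\Gamma_\theta<\infty$ if and only if $\|Lv\|_Y\lesssim\|v\|_X^\theta\|v\|_W^{1-\theta}$ on $W$. This always holds for $\theta=0$.
\item Suppose the norms $\|L\cdot\|_Y$ and $\|\cdot\|_X$ are not equivalent on $W$, and the $\Pi_r^Y$ are orthogonal. Then, in the continuous case, $\{L^{-1}\Pi_r^YL\}$ fails to be uniformly bounded in the norm of $X$ for a dense $G_\delta$ set of data in $L^2(W)$.
\end{enumerate}
\end{corollary}

\begin{remark}
Item 2 with $\theta=0$ and $W=\mathcal D(L)$ recovers the convergence result of \cite[Theorem 5.4]{LS20} for closed $L$ with bounded inverse. Item 3 shows that the alternative hypothesis in that theorem fails for generic data.
\end{remark}

\begin{proof}
For item 1, the inequality is sufficient because $\|Lv\|_Y\le\|L\|$ in \eqref{eq:Gamma}. For necessity, fix $v$ and use $\|u\|_W\gtrsim1$. Item 2 follows in the same way, using $1/\|Lu\|_Y\le\|L^{-1}\|$ for sufficiency and fixing $u$ for necessity. For item 3, $\Gamma_1$ is the supremum of $\|Lv\|_Y/\|Lu\|_Y$ over unit vectors, so $\Gamma_1=\infty$. On the other hand, if $\|Q_rx\|_X\le C\|x\|_X$ for all $x\in W$ and all $r$, then \eqref{eq:Er} gives $E_r\le(1+C)^2\Lambda_r$. Apply item 2 of Theorem~\ref{thm:main} with $\theta=1$.
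\end{proof}

Suppose $L$ is bounded and has dense range, and write $L^{-*}=(L^*)^{-1}$. The space $W=\mathcal D(L^{-*})$, with norm $\|L^{-*}u\|_Y$, satisfies $\Gamma_0<\infty$ because $\|u\|_X^2=(Lu,L^{-*}u)_Y$. This regularity of the data was used in \cite[Section 3 and Theorem 4.3]{LS20} to bound a projection for fixed $r$. For this space we can find the best constant.

\begin{theorem}\label{thm:quarter}
Let $L:X\to Y$ be bounded and injective with dense range, let $Z=X$ and $W=\mathcal D(L^{-*})$, and let $\Pi_r^Y$ be orthogonal. For all data in $L^2(W)$ and all $r<s_X$,
\begin{equation}\label{eq:quarter}
 \Lambda_r\le E_r\le\Lambda_r+\frac14\,\|L\|^2\,\sigma_{r+1}^2\sum_{k\le r}\|L^{-*}\varphi_k\|_Y^2 ,
\end{equation}
and the right side tends to zero as $r$ increases. If $X=H_1$, $Y=H_0$, and $Lv=v$, then the constant $1/4$ cannot be reduced, even for data of rank two.
\end{theorem}

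\begin{proof}
Take a pair $u=u_i$, $v=v_i$ from Lemma~\ref{lem:split}. Put $\zeta=\rho_i/\tau_i$, $x=v-\zeta u=v-Q_rv$, and $h=L^{-*}u$. Then $Lx\perp Lu$, $(Lu,h)_Y=1$, and $(Lx,h)_Y=(x,u)_X=-\zeta$. Bessel's inequality and the Pythagorean theorem give
\[
 \|h\|_Y^2\ge\frac1{\|Lu\|_Y^2}+\frac{\zeta^2}{\|Lx\|_Y^2},\qquad\|L\|^2\ge\|Lv\|_Y^2=\zeta^2\|Lu\|_Y^2+\|Lx\|_Y^2 .
\]
By the Cauchy-Schwarz inequality, $\|L\|\,\|h\|_Y\ge2\zeta$. That is, $\rho_i\le\frac12\|L\|\tau_i\|u_i\|_W$. Items 2 and 3 of Lemma~\ref{lem:split} give \eqref{eq:quarter}, and \eqref{eq:Rr} gives convergence.

For the last statement, we have $L^{-*}=A$ and $\|L\|^2=1/\lambda_1$. Apply Lemma~\ref{lem:pair} to the first and $n$th unit eigenvectors of $A$, so that $\kappa^2=\lambda_n/\lambda_1$. Take data with modes $y,z$ and singular values $2,1$. Then
\[
 E_1-\Lambda_1=\frac{(\kappa-\kappa^{-1})^2}4,\qquad\|L\|^2\sigma_2^2\|Ay\|_0^2=\frac{1+\kappa^4}{1+\kappa^2},
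\]
and the quotient tends to $1/4$ as $n\to\infty$.
\end{proof}

\section{Sharp Rates in Hilbert Scales}\label{sec:scales}

In this section, $\{H_s\}$ is a Hilbert scale of elliptic type and
\[
 X=H_a,\qquad Y=H_b,\qquad Z=H_c,\qquad W=H_s,
\]
where $a,b,c\ge0$, $s\ge\max\{a,b,c\}$, and $s>a$. The operators $L$ and $M$ act as the identity, with $\mathcal D(L)=H_{\max\{a,b\}}$. The main assumption holds and $M$ has infinite rank. We let $\{e_k\}$ be the eigenvectors of $A$, normalized in $X$.

\subsection{Rates in Terms of the Eigenvalue Tail}

\begin{theorem}\label{thm:scale}
Let
\[
 \theta^*=1-\eta_1-\eta_2,\qquad\eta_1=\frac{(c-b)_+}{s-\max\{a,b\}},\qquad\eta_2=\frac{(b-a)_+}{s-a},
\]
where $\eta_1=0$ if $c\le b$. For $\theta\in[0,1]$, we have $\Gamma_\theta<\infty$ if and only if $\theta\le\theta^*$. Hence, in the continuous case with $\Pi_r^Y$ orthogonal, $E_r\to0$ for all data in $L^2(H_s)$ if and only if $\theta^*\ge0$. In that case, $\theta^*$ is the largest $\theta\in[0,1]$ such that $E_r=O(\Lambda_r^\theta)$ for all such data.
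\end{theorem}

\begin{proof}
Let $u,v\in W$ be unit vectors. Interpolation gives $\|v\|_b\lesssim\|v\|_s^{\eta_2}$. We also have $\|u\|_c/\|u\|_b\lesssim\|u\|_s^{\eta_1}$, which is clear if $c\le b$. If $c>b$, let $p=\max\{a,b\}$. The mean slope of the convex function $t\mapsto\log\|u\|_t$ on $[b,c]$ is at most its mean slope on $[p,s]$. Thus $\|u\|_c/\|u\|_b\le(\|u\|_s/\|u\|_p)^{\eta_1}$, and $\|u\|_p\gtrsim1$. It follows that $\Gamma_\theta<\infty$ when $\eta_1+\eta_2\le1-\theta$.

For the converse, let $\omega$ be large. It is enough to find unit vectors with
\[
 \|u\|_s+\|v\|_s\lesssim\omega,\qquad\|u\|_c/\|u\|_b\gtrsim\omega^{\eta_1},\qquad\|v\|_b\gtrsim\omega^{\eta_2}.
\]
Since the scale is of elliptic type, there is a $k$ with $\lambda_k^{(s-a)/2}\asymp\omega$. Take $v=e_1$ if $b\le a$, and $v=e_k$ if $b>a$. Take $u=e_1$ if $c\le b$, and $u=e_k$ if $c>b$ and $b\le a$. If $c>b>a$, choose $l$ with $\lambda_l^{(s-b)/2}\asymp\omega$, and let $u$ be the normalization of $e_1+e_l/\|e_l\|_b$. Then $\|u\|_b\asymp1$, $\|u\|_c\asymp\lambda_l^{(c-b)/2}\asymp\omega^{\eta_1}$, and $\|u\|_s\asymp\omega$. The remaining statements follow from Theorem~\ref{thm:main}.
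\end{proof}

\subsection{Rates in Terms of the Number of Modes}

Now let $c=a$ and $b\neq a$. Then $\theta^*=1-|a-b|/(s-a)$. We compare the worst case of $E_r$ with the worst case of the optimal error $\Lambda_r$.

\begin{theorem}\label{thm:worst}
Assume $c=a\ne b$ and $\theta:=\theta^*\ge0$, let $\Pi_r^Y$ be orthogonal, and put $\nu=2|a-b|/d$. In the continuous case, with suprema taken over $\|w\|_{L^2(H_s)}\le1$, we have $\sup\Lambda_r\asymp r^{-2(s-a)/d}$ and
\[
 \sup E_r\asymp r^{-2(s-a)/d}\times
 \begin{cases}
 r^{\nu-\theta},&\theta<\nu,\\
 (\log(r+1))^{\theta},&\theta=\nu,\\
 1,&\theta>\nu .
 \end{cases}
\]
The constants do not depend on $r\ge1$.
\end{theorem}

\begin{proof}
Let $q=(s-a)/|a-b|\ge1$, so that $\theta=1-1/q$ and $\nu q=2(s-a)/d$. Put
\[
 \mu_k=\lambda_k^{|a-b|}\asymp k^\nu,\qquad m_p(x)=\sum_k\mu_k^p|(x,e_k)_X|^2 .
\]
Then $\|x\|_W^2=m_q(x)$, and $\|x\|_Y^2$ equals $m_1(x)$ if $b>a$ and $m_{-1}(x)$ if $b<a$. Define $G_r=(\sum_{k\le r}k^{-\nu/\theta})^\theta$ for $\theta>0$, and $G_r=1$ for $\theta=0$. The claim for $E_r$ is equivalent to
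\begin{equation}\label{eq:claim}
 \sup E_r\asymp r^{-\nu q+\nu-\theta}G_r .
\end{equation}

First consider $\Lambda_r$. Comparison with $\spn\{e_k\}_{k\le r}$ gives $\Lambda_r\le\mu_{r+1}^{-q}$. Data with modes $e_1,\dots,e_{2r}$ and all $\sigma_k^2=(2r\mu_{2r}^q)^{-1}$ gives the matching lower bound. Since $G_r\gtrsim r^{\theta-\nu}$, the tail $\Lambda_r$ is bounded by a constant times the right side of \eqref{eq:claim}.

\emph{Upper bound.} By Lemma~\ref{lem:split}, it remains to bound $\sum_i\rho_i^2$. Let $(x_i,x_i')=(v_i,u_i)$ if $b>a$, and $(x_i,x_i')=(u_i,v_i)$ if $b<a$. Since $m_1(u_i)m_{-1}(u_i)\ge1$, in both cases
\[
 \sum_i\rho_i^2\le\sum_i\tau_i^2\,m_1(x_i)\,m_{-1}(x_i').
\]
If $\theta=0$, this is at most $R_r/\mu_1\le1/\mu_1$, as required. If $\theta>0$, then Jensen's inequality gives $m_1(x_i)\le m_q(x_i)^{1-\theta}$ and $m_{-1}(x_i')\le m_{-1/\theta}(x_i')^\theta$. By H\"older's inequality and $R_r\le1$,
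\[
 \sum_i\rho_i^2\le\Big(\sum_k\mu_k^{-1/\theta}\pi_k\Big)^\theta,\qquad\pi_k=\sum_i\tau_i^2|(x_i',e_k)_X|^2 .
\]
Lemma~\ref{lem:split} gives $\pi_k\le\sigma_{r+1}^2$ and $\sum_k\pi_k\le r\sigma_{r+1}^2$. As $\{\mu_k\}$ is nondecreasing, it follows that
\[
 \sum_i\rho_i^2\le\Big(\sigma_{r+1}^2\sum_{k\le r}\mu_k^{-1/\theta}\Big)^\theta\lesssim\sigma_{r+1}^{2\theta}G_r .
\]
Similarly, the numbers $\sum_{j\le r}|(\varphi_j,e_k)_X|^2$ are at most one and have sum $r$. This gives Ky Fan's inequality $\sum_{k\le r}\|\varphi_k\|_W^2\ge\sum_{k\le r}\mu_k^q\gtrsim r^{1+\nu q}$. Since $R_r\le1$, we obtain $\sigma_{r+1}^2\lesssim r^{-1-\nu q}$. The upper bound in \eqref{eq:claim} follows from $(1+\nu q)\theta=\nu q-\nu+\theta$.

\emph{Lower bound.} Let $n_1,\dots,n_r$ be distinct integers greater than $r$. Apply Lemma~\ref{lem:pair} in each plane $\spn\{e_i,e_{n_i}\}$, ordering the two vectors so that $\kappa_i^2=\mu_{n_i}/\mu_i$. Take data whose modes are the vectors $y_i$, with singular value $2\sigma$, and the vectors $z_i$, with singular value $\sigma$. The planes are mutually orthogonal in $X$ and in $Y$, so
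\[
 E_r\ge\frac{\sigma^2}4\sum_{i\le r}\frac{\mu_{n_i}}{\mu_i},\qquad\|w\|_{L^2(W)}^2\le5\sigma^2\sum_{i\le r}\mu_{n_i}^q .
\]
Choosing $\sigma$ to normalize the data gives
\begin{equation}\label{eq:lower}
 \sup E_r\gtrsim\sum_{i\le r}(n_i/i)^\nu\Big/\sum_{i\le r}n_i^{\nu q}.
\end{equation}
Let $(p_1,\dots,p_r)$ be the probability vector proportional to $i^{-\nu/\theta}$ if $\theta>0$, and $(1,0,\dots,0)$ if $\theta=0$. In both cases $\sum_ip_i^{1/q}i^{-\nu}=G_r$. Put $\xi_i=r(rp_i)^{1/(\nu q)}$. Each interval $(\xi_i+r,\xi_i+2r]$ contains $r$ integers, so we can choose distinct integers $n_i$ from these intervals. Then
\[
 \sum_in_i^{\nu q}\lesssim\sum_i(\xi_i^{\nu q}+r^{\nu q})=2r^{1+\nu q},\qquad\sum_i(n_i/i)^\nu\ge r^{\nu+1/q}G_r .
\]
Substituting in \eqref{eq:lower} proves the lower bound in \eqref{eq:claim}.
\end{proof}

\section{More Examples}\label{sec:examples}

In the first two examples, $A$ is the Dirichlet Laplacian on a bounded smooth domain in $\mathbb R^d$. In all three, we consider the continuous case and take $\Pi_r^Y$ orthogonal. The upper bounds also hold for other uniformly bounded projections, with different constants.

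\subsection{Example 1}\label{sec:ex1}

Let $X=Z=H^1_0$ and $Y=L^2$, so that $Q_r$ is the $L^2$ projection onto the $H^1_0$ POD space. This is the setting of \cite{CGS12} and of \cite[Section 7.2]{LS20}, where convergence was left open. For $s>1$, Theorem~\ref{thm:scale} gives
\[
 \theta^*=\frac{s-2}{s-1}.
\]
Thus $E_r\to0$ for all data in $L^2(H_s)$ exactly when $s\ge2$. For $1\le s<2$, the error is unbounded for generic data; the case $s=1$ follows from Corollary~\ref{cor:X}. For data in $L^2(H^2\cap H^1_0)$, Theorem~\ref{thm:quarter} reads
\begin{equation}\label{eq:ex1}
 \|\nabla(w-Q_rw)\|_{L^2(L^2)}^2\le\sum_{k>r}\sigma_k^2+\frac{\sigma_{r+1}^2}{4\lambda_1}\sum_{k\le r}\|\Delta\varphi_k\|_{L^2}^2\longrightarrow0 .
\end{equation}
By the standard energy estimate, this covers every solution of the heat equation with initial value in $H^1_0$ and forcing in $L^2(0,T;L^2)$. For snapshots in a conforming finite element space, we can apply Theorem~\ref{thm:quarter} in that space. This gives \eqref{eq:ex1} with the discrete Laplacian in place of $\Delta$, and with the same mesh independent constant.

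By Theorem~\ref{thm:worst}, the worst case order of $E_r$ is worse than that of $\Lambda_r$ for every $s\ge2$ when $d\le2$. When $d=3$, the two orders agree exactly for $s>4$.

\begin{remark}
The argument of \cite{CGS12} transfers these bounds to the reduced order model. Let $w$ solve the heat equation on $\mathcal O=(0,T)$, and let $w_r$ be its Galerkin approximation in $X_r$ with $w_r(0)=Q_rw(0)$. Testing the error equation with $\vartheta=Q_rw-w_r$ gives
\[
 \operatorname{Re}\int_0^T(w-w_r,\vartheta)_X\,dt=-\tfrac12\|\vartheta(T)\|_{L^2}^2\le0 .
\]
Since $w-w_r=(w-Q_rw)+\vartheta$, it follows that $\|w-w_r\|_{L^2(X)}^2\le E_r$. The resulting estimates contain no projection norm and need no time derivative snapshots.
\end{remark}

\subsection{Example 2}

Let $X=L^2$ and $Y=H^1_0$, so that $Q_r$ is the Ritz projection onto the $L^2$ POD space. For the error in $L^2$, convergence for $s\ge1$ is known from \cite{S14,LS20}. Theorem~\ref{thm:scale} adds the best exponent $\theta^*=1-1/s$. By Theorem~\ref{thm:worst}, the worst case orders of $E_r$ and $\Lambda_r$ never agree when $d\le2$, and for $d=3$ they agree exactly when $s>3$.

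For the error in $H^2$, and $s\ge2$, we obtain $\theta^*=1-1/s-1/(s-1)$. The Ritz projection therefore converges in $L^2(H^2)$ for all data in $L^2(H_s)$ if and only if
\[
 s\ge\frac{3+\sqrt5}2 .
\]

\subsection{Example 3}

Finally, we take a case in which $L$ and $L^{-1}$ are both unbounded. Let $X=Z=L^2(\mathbb R^d)$, $Y=L^2(\mathbb R^d)^d$, and $L=\nabla$ on $H^1(\mathbb R^d)$. For $p\ge1$ and $q>0$, let $W$ consist of the functions in $X$ with finite norm
\[
 \|u\|_W^2=\int_{\mathbb R^d}\big(|\xi|^{2p}+|\xi|^{-2q}\big)|\widehat u(\xi)|^2\,d\xi .
\]
For unit vectors, Jensen's inequality gives $\|Lv\|_Y\le\|v\|_W^{1/p}$ and $1/\|Lu\|_Y\le\|u\|_W^{1/q}$. For large $\omega$, both bounds are attained up to constants, with $W$ norms of order $\omega$, by functions whose Fourier transforms are supported where $|\xi|\asymp\omega^{1/p}$ and $|\xi|\asymp\omega^{-1/q}$, respectively. Hence $\Gamma_\theta<\infty$ if and only if $\theta\le1-1/p-1/q$. In particular, \eqref{eq:LS} tends to zero for all data in $L^2(W)$ if and only if
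\[
 \frac1p+\frac1q\le1 .
\]

\section{Conclusions}

For closed injective $L$, we characterized the Hilbert spaces $W$ for which the error \eqref{eq:LS} tends to zero for all data in $L^2(W)$, and we characterized the powers of the eigenvalue tail that bound it. This answers the first open question in \cite{LS20} in that setting. The bounds do not require uniform boundedness of $\{L^{-1}\Pi_r^YL\}$, which fails for generic data unless the two norms are equivalent on $W$. For Hilbert scales of elliptic type, we found the regularity thresholds and the worst case orders in the POD norm.

Our converse results concern the whole class $L^2(W)$. Data from a particular equation may converge below the threshold, and divergence of the projection error does not imply divergence of a Galerkin model. We have also not considered the uniform boundedness of the other family in \cite{LS20}, namely $\{L\Pi_r^XL^{-1}\}$.

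\end{document}
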